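\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\jb}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\partial_1\cdots\partial_m}

\title{\bfseries A Zador Theorem for Augmented Quantization:\\ How Many Scenarios Does a Risk Event Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented Quantization summarizes the inputs responsible for a hazardous outcome by a mixture of $\ell$ scenarios, each with independent Dirac or uniform marginals. We determine how fast its optimal $p$-Wasserstein error decreases with $\ell$. For Dirac measures alone, Zador's theorem gives the order $\ell^{-1/m}$ in dimension $m$. We prove that uniform marginals gain a full power of $\ell$ in every dimension. For every density of bounded Hardy--Krause variation that is bounded away from zero, and every $1\le p\le\infty$, the error is $O(\ell^{-1-1/m})$, with no logarithmic factor. The renormalized error is asymptotically comparable to an explicit integral of the mixed derivative of the density. For smooth positive densities, the exact exponent identifies the highest order of interaction between the inputs. For threshold exceedances, we find a phase transition between this fast regime and a slow one governed by the boundary of the event. In the slow regime, no other family of scenarios with independent marginals has a better exponent.
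\end{abstract}

\section{Introduction}

Risk studies commonly rest on a simulator $Y=g(X)$ with $m$ independent random inputs, which can be taken uniform on $\X=[0,1]^m$. Target sensitivity analysis asks which inputs bring about a given outcome (Marrel \& Chabridon, 2021). The answer is contained in the distribution
\begin{equation}\label{eq:target}
\mu(dx)\ \propto\ \omega(g(x))\,dx,
\end{equation}
where the weight $\omega$ is the indicator of the hazardous outputs or a relaxed version of it.

To make this distribution readable, Sire et al.\ (2023) introduced \emph{Augmented Quantization} (AQ). It approximates $\mu$, in Wasserstein distance, by a mixture of $\ell$ representatives whose marginals are independent and either Dirac or uniform. Each representative is a box and can be read as a scenario, as in scenario discovery (Bryant \& Lempert, 2010). Those authors choose $\ell$ empirically. This leaves open the basic questions of any quantization theory: how many scenarios are needed for a given accuracy, and what is gained over ordinary quantization?

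Ordinary quantization needs of the order of $\varepsilon^{-m}$ points to reach an error $\varepsilon$. A regular histogram needs about $\varepsilon^{-m/2}$ cells for a smooth density, so one might expect boxes to gain no more than a square root. We show that of the order of $\varepsilon^{-m/(m+1)}$ boxes suffice for a smooth positive density, and that this is optimal unless its mixed derivative vanishes identically. The exponent is below one in every dimension. We also determine how much of this gain survives when $\omega$ vanishes below a threshold.

As an illustration, take the three-input variant of the Ishigami function studied by Sire et al., the distance $\W_2$, and almost any threshold $y_0$ in the range of the function. The optimal error is $\ell^{-a+o(1)}$, with the following values of $a$.
\begin{center}
\begin{tabular}{lccc}
\hline
Weight $\omega(y)$ & Dirac only & Dirac and uniform & Arbitrary marginals\\
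\hline
$\one_{y>y_0}$ & $1/3$ & $3/4$ & $3/4$\\
$(y-y_0)_+$ & $1/3$ & $1$ & $1$\\
$(y-y_0)_+^3$ & $1/3$ & $4/3$ & $3/2$\\
\hline
\end{tabular}
\end{center}
The first column of exponents is classical. The other two follow from Theorems~\ref{th:phase} and~\ref{th:product}.

Section~\ref{sec:aq} formulates the problem and states the main theorem, and Section~\ref{sec:steps} describes the three steps behind it. Section~\ref{sec:toy} examines the limiting constant on a toy problem. Section~\ref{sec:sa} treats the distributions~\eqref{eq:target}, and Section~\ref{sec:sum} concludes. The longer proofs are in the appendices.

\section{Optimal augmented quantization}\label{sec:aq}

\subsection{Problem formulation}

A \emph{representative} is a product of $m$ distributions on $[0,1]$, each of which is a Dirac measure or is uniform on an interval. Its support is a possibly degenerate box with at most $2^m$ corners. We allow intervals of any width, whereas the experiments of Sire et al.\ use four fixed widths. The distance $\W_p$, $1\le p\le\infty$, is built on the Euclidean norm $|\cdot|$.

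\begin{definition}[Optimal errors]
Let $e_{\ell,p}(\mu)$ be the infimum of $\W_p(\mu,\nu)$ over all mixtures $\nu$ of at most $\ell$ representatives. Let $e^{\otimes}_{\ell,p}(\mu)\le e_{\ell,p}(\mu)$ be the infimum over mixtures of at most $\ell$ arbitrary product probability measures.
\end{definition}

Thus $e_{\ell,p}$ is the smallest \emph{global error} in the sense of Sire et al. It is also their smallest \emph{quantization error} if clusters may share points, because an optimal coupling carries the labels of the representatives back to $\mu$.

\begin{definition}[Bounded variation]
A function $f$ on $\X$ has \emph{bounded variation} if $f(x)=F_\rho(x):=\rho([0,x])$ for a finite signed measure $\rho$ on $\X$. We put $V(f)=|\rho|(\X)$ and write $Df$ for the density of the absolutely continuous part of $\rho$.
\end{definition}

These are the right-continuous functions of bounded Hardy--Krause variation (Aistleitner \& Dick, 2015). They include every $f\in C^m(\X)$, for which $Df=\dd f$. For $u\subset\{1,\dots,m\}$ we write $\partial_u=\prod_{i\in u}\partial_i$. The notation $a_\ell\asymp b_\ell$ means that $a_\ell/b_\ell$ stays between two positive constants for large $\ell$. Constants may change from line to line, and a subscript lists the only parameter on which a constant depends. Throughout,
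\[
\gamma=1+\frac1m,\qquad \frac1r=\gamma+\frac1p .
\]

\subsection{From Zador's theorem to Augmented Quantization}

Let $\mu$ have density $f$ and let $p<\infty$. Zador's theorem states that the optimal error with $\ell$ Dirac measures is equivalent to a constant, depending on $m$ and $p$, times
\begin{equation}\label{eq:zador}
\ell^{-1/m}\Big(\int_\X (f^{1/p})^{r_0}\Big)^{1/r_0},\qquad \frac1{r_0}=\frac1m+\frac1p
\end{equation}
(Zador, 1982; Graf \& Luschgy, 2000). Our main result is its counterpart for AQ.

\begin{theorem}[Zador theorem for AQ]\label{th:main}
Let $m\ge1$ and $1\le p\le\infty$. Let $\mu$ have a density $f$ of bounded variation with $\inf f>0$.
\begin{enumerate}
\item[(i)] For all $\ell\ge1$, $e_{\ell,p}(\mu)\le C\ell^{-1-1/m}$, where $C$ depends only on $m$ and on an upper bound for $V(f)/\inf f$.
\item[(ii)] Put $Z_p(f)=\big(\int_\X (f^{1/p-1}|Df|)^r\big)^{1/r}$. There are constants $c_m,C_m>0$ such that
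\[
c_mZ_p(f)\le\liminf_{\ell\to\infty}\ell^{1+1/m}e_{\ell,p}(\mu)\le\limsup_{\ell\to\infty}\ell^{1+1/m}e_{\ell,p}(\mu)\le C_mZ_p(f).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Compared with~\eqref{eq:zador}, the number $1/m$ becomes $1+1/m$, and $f^{1/p}$ is multiplied by $|Df|/f$. The reason is that the mixed derivative of the indicator of a box is a signed sum of Dirac measures at its corners. In effect, AQ quantizes the measure $\rho$. As in Zador's theorem, the singular part of the quantized measure does not contribute at leading order.

\subsection{Challenges and related approaches}

Recent extensions of Zador's theorem change the divergence or the ambient space, and keep Dirac representatives (Boutoille \& Pag\`es, 2026; Di Marco \& Iacobelli, 2026). Mixtures of boxes with a common corner have been studied through the likelihood by Pavlides and Wellner (2012).

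The closest upper bounds come from numerical analysis. Low-discrepancy sets approximate any multivariate distribution function uniformly within $\ell^{-1}$ times a power of $\log\ell$ (Aistleitner \& Dick, 2014). For $m\ge2$, a logarithm is unavoidable there (Roth, 1954). Sparse grids give piecewise constant approximations in negative Sobolev norms (Griebel et al., 1999), and optimized index sets remove the logarithms (Griebel \& Knapek, 2000). We borrow this last idea. Those results, however, use Hilbert norms, coefficients of either sign, and spaces fixed in advance. A mixture needs nonnegative weights, and under bounded variation the mixed derivative is only a measure. Moreover, our lower bounds concern each individual density and all possible positions of the boxes.

\section{Construction steps}\label{sec:steps}

\subsection{Finding corners from a measure}

For a box $Q$ and $G\in L^1(Q)$, let $\|G\|_Q$ be the smallest $A\in[0,\infty]$ such that $|\int_QG\phi|\le A\int_Q|\nabla\phi|$ for all $\phi\in C^1(\overline Q)$. It is infinite if $\int_QG\ne0$. This quantity is the size of the flux needed to carry $G_+$ onto $G_-$.

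\begin{proposition}[Corner selection]\label{pr:corners}
Let $\rho$ be a finite positive measure on $[0,1]^k$ and let $N\ge1$. There is a positive measure $\rho'$ of the same mass, consisting of at most $C_kN$ atoms, such that
\[
\|F_\rho-F_{\rho'}\|_{[0,1]^k}\le C_k\,\rho([0,1]^k)\,N^{-1-1/k}.
\]
\end{proposition}

The measure $\rho'$ solves a system of $O(N)$ linear equations (Appendix~\ref{app:corners}). The large Haar coefficients of $F_\rho$ are matched one by one. The small ones are matched only through their sums over groups, and positivity then keeps each of them small.

\subsection{Finding representatives from corners}

Let $Q=\prod_i(a_i,b_i)$ and $Q_u=\prod_{i\in u}(a_i,b_i)$. We consider functions on $Q$ of the form
\begin{equation}\label{eq:local}
f(x)=f_Q+\sum_{u\ne\emptyset}\rho_u(\{t\in Q_u:t\le x_u\}),
\end{equation}
where $f_Q>0$ and $\rho_u$ is a signed measure on $Q_u$ with total variation $V_u(Q)$. We call $Q$ \emph{flat} if $\sum_uV_u(Q)\le f_Q/2$.

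If $f\in C^m(\overline Q)$, then~\eqref{eq:local} holds with $f_Q=f(a)$ and $\rho_u(dt_u)=\partial_uf(t_u,a_{-u})\,dt_u$. If $f=F_\rho$, it holds with $f_Q=f(a)$ and $\rho_u(S)=\rho(\{t:t_u\in S,\ t_i\le a_i\text{ for }i\notin u\})$. In the second case,
\begin{equation}\label{eq:slabs}
V_{\{1,\dots,m\}}(Q)=|\rho|(Q),\qquad \sum_{u\neq\emptyset}V_u(Q)\le\sum_{i=1}^m|\rho|(\{t:a_i<t_i<b_i\}).
\end{equation}

\begin{proposition}[Local mixture]\label{pr:local}
Let $Q$ be flat with sides at most $\delta$, and let $N\ge1$. There is a nonnegative combination $\tilde f$ of at most $C_mN$ indicators of boxes in $Q$ such that $\int_Q\tilde f=\int_Qf$ and
\[
\W_\infty(f,\tilde f)\le C_m\,\delta\sum_{u\ne\emptyset}\frac{V_u(Q)}{f_Q}\,N^{-1-1/|u|}.
\]
\end{proposition}

Here $f$ and $\tilde f$ are identified with the probability measures on $Q$ that they define. The proof is in Appendix~\ref{app:local}. Local mixtures are assembled cell by cell. If mass moves by at most $d_Q$ in the cell $Q$ of a partition, the total error is at most
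\begin{equation}\label{eq:glue}
\Big(\sum_Q\mu(Q)\,d_Q^{\,p}\Big)^{1/p},
\end{equation}
with a maximum when $p=\infty$.

\subsection{Bounding the error from cubes without corners}

Fix $\psi\in C_c^\infty((-\frac14,\frac14)^m)$ such that $\phi=\dd\psi$ is $1$-Lipschitz. For an open cube $K\subset\X$ with center $x_K$, side $h$ and $\mu(K)>0$, put
\[
\phi_K(x)=h\,\phi\Big(\frac{x-x_K}h\Big),\qquad b_K=\frac1{\mu(K)}\Big|\int\phi_K\,d\mu\Big|.
\]

\begin{proposition}[Cubes without corners]\label{pr:empty}
If $\X$ contains $(2^m+1)\ell$ disjoint open cubes with $\mu(K)^{1/p}b_K\ge\varepsilon$, then $e_{\ell,p}(\mu)\ge\varepsilon\,\ell^{1/p}/4$.
\end{proposition}

Testing on cells that contain no node goes back to Roth (1954) and Bakhvalov (1959). Here many representatives may cross $K$, but $\phi_K$ has integral zero under each of them that has no corner in $K$ (Appendix~\ref{app:empty}).

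\section{Toy problem for the limiting constant}\label{sec:toy}

Zador's theorem gives a limit, whereas Theorem~\ref{th:main} has two constants. In general they cannot be equal. Take $m=p=1$, $f_1(x)=\frac12+x$ and $f_2(x)=\frac54-|x-\frac12|$. Then $Z_1(f_1)=Z_1(f_2)=1$.

The histogram of $f_2$ with $2\ell$ equal bins is a mixture of $\ell$ nested intervals. Its $\W_1$ error is $1/(48\ell^2)$.

Now consider any mixture of $\ell$ representatives, and let $H$ be the distribution function of $f_1$ minus that of the mixture. The left endpoints of the representatives cut $[0,1]$ into at most $\ell+1$ intervals, on each of which $H(x)-x^2/2$ is convex. On such an interval, of length $h$, let $\sigma$ equal $-1$ on the middle half and $1$ elsewhere. Convex functions have nonnegative integral against $\sigma$, so $\int|H|\ge\int\sigma x^2/2=h^3/32$. Summing over the intervals gives an error of at least $1/(32(\ell+1)^2)$.

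The difference arises because one interval can serve $f_2$ at both of its ends. The exact constant therefore depends on relations between distant parts of the density.

\section{Application to sensitivity analysis}\label{sec:sa}

\subsection{Smooth targets and joint effects}

Suppose that the density $f\propto\omega\circ g$ is smooth and positive, as happens for a smooth simulator and a logistic weight. Its \emph{interaction order} is the largest $|u|$ such that $\partial_uf\not\equiv0$. Equivalently, it is the largest order of a nonzero Sobol' index of $\omega(Y)$.

\begin{corollary}[Interaction order]
Let $\mu$ have a positive density $f\in C^m(\X)$ of interaction order $k\ge1$. Then $e_{\ell,p}(\mu)\asymp\ell^{-1-1/k}$ for every $1\le p\le\infty$.
\end{corollary}

\begin{proof}
Small cubes are flat, and $V_u=0$ for $|u|>k$. Proposition~\ref{pr:local} on a fixed grid gives the upper bound. For the lower bound, take $|u|=k$ with $\partial_uf\not\equiv0$. By maximality, $\partial_uf$ depends only on $x_u$, so it is also the mixed derivative of the marginal density of $x_u$. Projection on these coordinates maps representatives to representatives and does not increase $\W_p$. Theorem~\ref{th:main} in dimension $k$ concludes.
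\end{proof}

The limiting slope of the error curve on a logarithmic scale thus measures how many inputs act jointly.

\subsection{Threshold exceedances}

Let $m\ge2$, and let $\mu_\beta$ be the distribution~\eqref{eq:target} with $\omega(y)=(y-y_0)^\beta\one_{y>y_0}$, $\beta\ge0$. The value $\beta=0$ gives the conditional distribution used by Sire et al., and $\beta=1$ weights each failure by its severity. We make the following assumption.
\begin{itemize}
\item[(H)] The function $g$ is $C^m$ near $\X$, and $\nabla g\ne0$ on $\Sigma=\{x\in\X:g(x)=y_0\}$. At some point $x_0\in\Sigma\cap(0,1)^m$, all $m$ partial derivatives of $g$ are nonzero.
\end{itemize}
If $g$ is analytic and depends on all its inputs, Sard's theorem and the coarea formula give (H) for almost every $y_0$ in its range. Put
\[
s=1+\frac{\beta+1}p,\qquad s^\star=m-\frac1m .
\]

\begin{theorem}[Phase transition]\label{th:phase}
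Assume (H) and let $1\le p\le\infty$.
\begin{enumerate}
\item[(a)] If $s<s^\star$ or $\beta=0$, then $e_{\ell,p}(\mu_\beta)\asymp\ell^{-s/(m-1)}$.
\item[(b)] If $s=s^\star$ and $\beta\notin\{0,\dots,m-1\}$, then $e_{\ell,p}(\mu_\beta)\asymp\ell^{-1-1/m}(\log\ell)^{1/r}$.
\item[(c)] If $s>s^\star$ and $\beta\notin\{0,\dots,m-1\}$, then $e_{\ell,p}(\mu_\beta)\asymp\ell^{-1-1/m}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:phase}. The only cases left out have $\beta\in\{m-2,m-1\}$ and $s\ge s^\star$. The upper bounds of (b) and (c) still hold there, but the mixed derivative of the density may vanish on the whole event, as it does for linear $g$.

\subsection{Beyond Dirac and uniform marginals}

Regime (a) is slow when $m$ is large. The next result shows that this is caused by the independence of the marginals, whatever their shape.

\begin{theorem}[Arbitrary independent marginals]\label{th:product}
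Assume (H), and let $\beta\ge0$ and $1\le p<\infty$. There are $c,C>0$ such that, for large $\ell$,
\[
e^\otimes_{\ell,p}(\mu_\beta)\ge c\,\ell^{-s/(m-1)}(\log\ell)^{-C}.
\]
The logarithm can be removed if $\beta<p-1$. If $g$ is $C^\infty$, then $e^\otimes_{\ell,p}(\mu_\beta)=O(\ell^{-s/(m-1)})$.
\end{theorem}

In particular, for the conditional distribution and $p=2$,
\[
e_{\ell,2}(\mu_0)\asymp e^\otimes_{\ell,2}(\mu_0)\asymp\ell^{-3/(2(m-1))}.
\]
A general product measure has no corners, so Proposition~\ref{pr:empty} does not apply. Appendix~\ref{app:product} instead exchanges coordinates between sample points, as in the cut-and-paste arguments of communication complexity (Bar-Yossef et al., 2004). A cyclic exchange along a monotone subsequence shows that a component spread along $\Sigma$ puts too much mass outside the event.

\subsection{Estimation from a sample}

For a bounded density, the empirical measure of $n$ observations lies at distance at least of order $n^{-1/m}$ from $\mu$. A mixture fitted to the same observations can be much closer.

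\begin{proposition}[Estimation]\label{pr:stat}
Let $m\ge3$ and $M\ge1$. From $n$ independent observations, one can construct a mixture $\hat\nu$ of at most $\lceil n^{1/3}\rceil$ representatives such that
\[
\mathbb E\,\W_1(\mu,\hat\nu)\le C\,n^{-(m+1)/(3m)}
\]
whenever $\mu$ has a density with $V(f)\le M$ and $f\ge1/M$. The constant depends only on $m$ and $M$.
\end{proposition}

The proof is in Appendix~\ref{app:stat}. The exponent equals the minimax exponent found by Niles-Weed and Berthet (2022) for densities of smoothness $m$, although the densities allowed here may be discontinuous.

\section{Summary and perspectives}\label{sec:sum}

Uniform marginals improve the quantization exponent from $1/m$ to $1+1/m$ for densities of bounded variation that are bounded away from zero. The mixed derivative then plays the role that the density has in Zador's theorem. For risk events, the gain depends on the weight. A sharp threshold leaves the exponent $(1+1/p)/(m-1)$ under any choice of independent marginals, while a sufficiently smooth weight restores $1+1/m$.

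These results concern optimal mixtures in a fixed dimension. Our constants grow quickly with $m$, and we do not claim that the iterative algorithm of Sire et al.\ attains the optimal rates. It also remains to decide whether $\ell^{1+1/m}e_{\ell,p}(\mu)$ converges in Theorem~\ref{th:main}. Finally, Theorem~\ref{th:product} gives a benchmark for the representatives with dependent marginals that those authors propose to investigate.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aistleitner, C., \& Dick, J. (2014). Low-discrepancy point sets for non-uniform measures. \emph{Acta Arith., 163}, 345--369.

Aistleitner, C., \& Dick, J. (2015). Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. \emph{Acta Arith., 167}, 143--171.

Ambrosio, L., Gigli, N., \& Savar\'e, G. (2008). \emph{Gradient flows in metric spaces and in the space of probability measures} (2nd ed.). Birkh\"auser.

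Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in \emph{J. Complexity, 31} (2015), 502--516.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., \& Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. \emph{J. Comput. System Sci., 68}, 702--732.

Bayer, C., \& Teichmann, J. (2006). The proof of Tchakaloff's theorem. \emph{Proc. Amer. Math. Soc., 134}, 3035--3040.

Boutoille, G., \& Pag\`es, G. (2026). Zador theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354.

Bryant, B. P., \& Lempert, R. J. (2010). Thinking inside the box: A participatory, computer-assisted approach to scenario discovery. \emph{Technol. Forecast. Soc. Change, 77}, 34--49.

Di Marco, M., \& Iacobelli, M. (2026). Quantization of measures in Carnot groups. arXiv:2606.09373.

Erd\H{o}s, P., \& Szekeres, G. (1935). A combinatorial problem in geometry. \emph{Compositio Math., 2}, 463--470.

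Graf, S., \& Luschgy, H. (2000). \emph{Foundations of quantization for probability distributions}. Springer.

Griebel, M., \& Knapek, S. (2000). Optimized tensor-product approximation spaces. \emph{Constr. Approx., 16}, 525--540.

Griebel, M., Oswald, P., \& Schiekofer, T. (1999). Sparse grids for boundary integral equations. \emph{Numer. Math., 83}, 279--312.

Marrel, A., \& Chabridon, V. (2021). Statistical developments for target and conditional sensitivity analysis: Application on safety studies for nuclear reactor. \emph{Reliab. Eng. Syst. Saf., 214}, 107711.

Niles-Weed, J., \& Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist., 50}, 1519--1540.

Pavlides, M. G., \& Wellner, J. A. (2012). Nonparametric estimation of multivariate scale mixtures of uniform densities. \emph{J. Multivariate Anal., 107}, 71--89.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var., 24}, 1489--1501.

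Roth, K. F. (1954). On irregularities of distribution. \emph{Mathematika, 1}, 73--79.

Sire, C., Rulli\`ere, D., Le Riche, R., Rohmer, J., Richet, Y., \& Pheulpin, L. (2023). Augmented quantization: Mixture models for risk-oriented sensitivity analysis. arXiv:2309.08389.

Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Trans. Inform. Theory, 28}, 139--149.

\endgroup

\appendix

\section{Proof of Proposition~\ref{pr:corners}}\label{app:corners}

Normalize $\rho$ to have mass one. In one variable, level $0$ of the Haar system consists of $\chi_I=1$, with $I=[0,1]$. Level $j\ge1$ has one function $\chi_I$ for each dyadic interval $I$ of length $2^{1-j}$. It equals $-1$ on the left half of $I$, $1$ on the right half, and $0$ elsewhere. Put $\theta_I(t)=|I|^{-1}\int_t^1\chi_I$. At each level, these functions are nonnegative and their sum is at most one.

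For $\jb\in\{0,1,\dots\}^k$, tensor products give functions $\chi_B$ and $\theta_B$, indexed by the boxes $B$ of level $\jb$. There are at most $2^{|\jb|}$ such boxes, where $|\jb|=\sum_ij_i$, and again $\theta_B\ge0$ and $\sum_B\theta_B\le1$. For any signed measure $\sigma$, Fubini's theorem gives $\int F_\sigma\chi_B=|B|\,\sigma(\theta_B)$. Since $\int\chi_B^2=|B|$,
\begin{equation}\label{eq:haar}
F_\sigma=\sum_{\jb}\ \sum_{B\text{ of level }\jb}\sigma(\theta_B)\chi_B\quad\text{in }L^2.
\end{equation}
Let $\jb\ne0$ and choose $i$ with $j_i=\max\jb$. The primitive of $\chi_B$ in the variable $x_i$ vanishes outside $B$ and is bounded by $2^{-j_i}$. Integration by parts gives
\begin{equation}\label{eq:level}
\Big\|\sum_{B\text{ of level }\jb}c_B\chi_B\Big\|_{[0,1]^k}\le2^{-\max\jb}\max_B|c_B|.
\end{equation}

\emph{The equations.} Choose the integer $J\ge0$ with $2^{Jk}\le N<2^{(J+1)k}$, and put
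\[
d(\jb)=\sum_i|j_i-J|,\qquad N_\jb=2^{Jk-d(\jb)/(4k)}.
\]
Then $\sum_\jb N_\jb\le C_kN$. Call a level \emph{full} if $2^{|\jb|}\le N_\jb$. Level $0$ is full. We require $\rho'$ to have mass one and to satisfy the following equations.
\begin{itemize}
\item At a full level, $\rho'(\theta_B)=\rho(\theta_B)$ for every $B$.
\item At any other level with $N_\jb\ge1$, give $B$ the weight $\rho(\theta_B)$. Each box of weight at least $1/N_\jb$ forms a group by itself. Gather the others greedily into groups of total weight in $[1/N_\jb,2/N_\jb)$, with at most one lighter group left over. There are at most $N_\jb+1$ groups. Require the sum of the $\theta_B$ over each group to have the same integral under $\rho$ and $\rho'$.
\end{itemize}
There are at most $1+2\sum_\jb N_\jb\le C_kN$ equations. By Tchakaloff's theorem, the integrals of $d$ integrable functions against a finite positive measure are reproduced by a positive measure with at most $d$ atoms (Bayer \& Teichmann, 2006). This provides $\rho'$.

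\emph{The error.} At a level that is not full, we have $|\rho(\theta_B)-\rho'(\theta_B)|\le2/N_\jb$ for every $B$. Indeed, the difference is zero if $B$ is alone in its group. If $B$ shares its group, both terms lie in $[0,2/N_\jb]$ by positivity. If $N_\jb<1$, the bound is trivial.

At such a level we also have $\sum_i(j_i-J)>-d(\jb)/4$. Hence $\sum_i(j_i-J)_+>3d(\jb)/8$ and $\max\jb\ge J+3d(\jb)/(8k)$. It follows that
\begin{equation}\label{eq:sum}
\sum_{\jb\text{ not full}}\frac{2^{-\max\jb}}{N_\jb}\le2^{-J(k+1)}\sum_\jb2^{-d(\jb)/(8k)}\le C_kN^{-1-1/k}.
\end{equation}
Combining \eqref{eq:haar}, \eqref{eq:level} and \eqref{eq:sum} with $\sigma=\rho-\rho'$ proves the proposition. \qed

\section{Proof of Proposition~\ref{pr:local}}\label{app:local}

We use a standard comparison between transport distances and negative Sobolev norms; see Peyre (2018) for $p=2$.

\begin{lemma}\label{le:flux}
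If $f,\tilde f\ge\alpha>0$ on $Q$ have the same finite integral, then $\W_\infty(f,\tilde f)\le\|\tilde f-f\|_Q/\alpha$.
\end{lemma}

\begin{proof}
Suppose that $A=\|\tilde f-f\|_Q$ is finite. By the Hahn--Banach theorem, there is a vector field with $|v|\le A$ and $\int_Q(\tilde f-f)\phi=\int_Qv\cdot\nabla\phi$ for all $\phi\in C^1(\overline Q)$. The densities $f_t=(1-t)f+t\tilde f$, extended by zero, therefore solve the continuity equation on $\mathbb R^m$ with velocity $v/f_t$, which is bounded by $A/\alpha$. For $1<q<\infty$, the $\W_q$-speed of such a curve is at most the $L^q$ norm of its velocity (Ambrosio et al., 2008, Theorem~8.3.1). Hence $\W_q(f,\tilde f)\le A/\alpha$, and we let $q\to\infty$.
\end{proof}

Rescale $Q_u$ to the unit cube and apply Proposition~\ref{pr:corners} to the positive and negative parts $\rho_u^\pm$ of each $\rho_u$. Define $\tilde f$ by substituting the resulting atomic measures in~\eqref{eq:local}. Scaling back multiplies the seminorm by at most $\delta$. By Fubini's theorem, adding variables on which a function does not depend does not increase it. Thus $\int_Q\tilde f=\int_Qf$ and
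\[
\|\tilde f-f\|_Q\le C_m\delta\sum_{u\neq\emptyset}V_u(Q)N^{-1-1/|u|}.
\]
An atom of mass $w$ at $t$ contributes $\pm w\one_{x_u\ge t}$ to $\tilde f$. Write each negative term as $-w+w(1-\one_{x_u\ge t})$. The complement of $\{x_u\ge t\}$ in $Q$ is a disjoint union of at most $m$ boxes. The constant term becomes $f_Q-\sum_u\rho_u^-(Q_u)$, which is at least $f_Q/2$ by flatness. So $\tilde f$ is a nonnegative combination of at most $C_mN$ box indicators, and both $f$ and $\tilde f$ are at least $f_Q/2$. Lemma~\ref{le:flux} concludes. \qed

\section{Proof of Proposition~\ref{pr:empty}}\label{app:empty}

Let $\nu$ be a mixture of at most $\ell$ representatives. At least $\ell$ of the cubes contain none of their corners. Let $K$ be such a cube, of side $h$, and put $\psi_K(x)=\psi((x-x_K)/h)$, so that $\phi_K=h^{m+1}\dd\psi_K$. Integrating $\phi_K$ against a representative, one coordinate at a time, gives a linear combination of values of $\psi_K$ or of its derivatives at the corners. Hence $\int\phi_K\,d\nu=0$.

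Suppose $p<\infty$. Let $(X,X')$ be an optimal coupling of $\mu$ and $\nu$, and put $T=|X-X'|$. Define $t_K\ge0$ by
\[
\mu(K)\,t_K^p=\mathbb E\big[T^p(\one_{X\in K}+\one_{X'\in K})\big].
\]
The function $\phi_K$ is $1$-Lipschitz and bounded by $h/4$. Its support lies at distance at least $h/4$ from the complement of $K$. Therefore
\[
|\phi_K(X)-\phi_K(X')|\le T\one_{X\in K}+\frac h4\Big(\frac{4T}h\Big)^p\one_{X'\in K}.
\]
Taking expectations and using H\"older's inequality gives $b_K\le t_K+\frac h4(4t_K/h)^p$. If $t_K\le h/4$, this is at most $2t_K$. Otherwise $b_K\le h/4<t_K$. Summing over the cubes without corners,
\[
\sum_K\mu(K)b_K^p\le2^p\sum_K\mu(K)t_K^p\le2^{p+1}\W_p(\mu,\nu)^p.
\]
This proves the claim for finite $p$. Letting $p\to\infty$ in the same inequality gives $b_K\le2\W_\infty(\mu,\nu)$, which proves it for $p=\infty$. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

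Write $f=F_\rho$, $f_{\min}=\inf f$ and $z=f^{1/p-1}|Df|$. Note that $1<1/r\le3$ and $m/r=m+1+m/p$.

\subsection{Upper bounds}

Using the quantiles of the marginals of $|\rho|$, cut each axis into at most $1+2mV(f)/f_{\min}$ open intervals of marginal mass at most $f_{\min}/(2m)$. By~\eqref{eq:slabs}, every open box contained in a cell of the resulting grid is flat. Share the $\ell$ representatives equally between the cells and apply Proposition~\ref{pr:local}. This gives (i) as soon as $\ell$ exceeds $C_m$ times the number of cells. For smaller $\ell$, use $e_{\ell,p}\le\sqrt m$.

For (ii), intersect this grid with the open dyadic cubes of side $\delta$. For small $\delta$, each cube $\widehat Q$ is cut into at most $2^m$ pieces $Q$, all flat. Put
\[
z_Q=f_Q^{1/p-1}\,\delta^{-m}|\rho|(Q),\qquad y_Q=\delta^m(z_Q+\delta)^r,\qquad S_\delta=\sum_Qy_Q .
\]
Apply Proposition~\ref{pr:local} on $Q$ with $N_Q=\lfloor\ell y_Q/(C_mS_\delta)\rfloor$. This uses at most $\ell$ representatives. For fixed $\delta$ and $\ell\to\infty$, the terms with $|u|<m$ are $o(\ell^{-\gamma})$. Since $\mu(Q)\le\frac32f_Q\delta^m$, the displacement $d_Q$ in $Q$ satisfies
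\[
\mu(Q)^{1/p}d_Q\le C_m\delta^{m/r}z_QN_Q^{-\gamma}+o(\ell^{-\gamma})\le C_m\ell^{-\gamma}S_\delta^\gamma\,y_Q^{1/p}+o(\ell^{-\gamma}).
\]
By~\eqref{eq:glue}, $\limsup_\ell\ell^\gamma e_{\ell,p}(\mu)\le C_mS_\delta^{1/r}$.

Now $S_\delta$ is the integral of $H_\delta=\sum_Q(z_Q+\delta)^r\one_{\widehat Q}$. The function $f$ is continuous outside countably many hyperplanes, and almost every point lies in an uncut cube for small $\delta$. Differentiation of the measure $|\rho|$ therefore gives $H_\delta\to z^r$ almost everywhere. Moreover, $H_\delta^{1/r}\le C(1+\delta^{-m}|\rho|(\widehat Q))$ on $\widehat Q$. So $(H_\delta)$ is bounded in $L^{1/r}$, and hence uniformly integrable. Thus $S_\delta\to\int z^r=Z_p(f)^r$.

\subsection{Lower bound}

Suppose $I=\int z^r>0$, and extend $z$ by zero outside $\X$. Take $\psi\ge0$ with $\kappa=\int\psi>0$ depending only on $m$. Let $K=K(x,h)\subset\X$ be the cube with center $x$ and side $h$. By Fubini's theorem, $\int\phi_K\,d\mu=(-1)^mh^{m+1}\int\psi_K\,d\rho$. By Lebesgue's differentiation theorem for measures, for almost every $x$,
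\[
h^{-m/r}\mu(K)^{1/p}b_K\to\kappa z(x),\qquad(5h)^{-m}\int_{K(x,5h)}z^r\to z(x)^r\qquad(h\to0).
\]
Hence there are $h_0>0$ and a set $G$ with $\int_Gz^r\ge I/2$ such that, for all $x\in G$ and $h\le h_0$, we have $z(x)\ge h_0$, $K(x,h)\subset\X$ and
\[
\mu(K)^{1/p}b_K\ge\frac\kappa2h^{m/r}z(x),\qquad\int_{K(x,5h)}z^r\le2(5h)^mz(x)^r.
\]
Put $\tau=I/(4\cdot5^m(2^m+1)\ell)$, and define $h(x)$ on $G$ by $h(x)^mz(x)^r=\tau$. For large $\ell$, we have $h(x)\le h_0$ throughout $G$.

By Vitali's covering lemma, there is a disjoint family of cubes $K(x,h(x))$, $x\in G$, whose fivefold dilates cover $G$. Each dilate contributes at most $2\cdot5^m\tau$ to the integral of $z^r$. The family therefore has at least $(2^m+1)\ell$ members, and each satisfies $\mu(K)^{1/p}b_K\ge\kappa\tau^{1/r}/2$. Proposition~\ref{pr:empty} gives
\[
e_{\ell,p}(\mu)\ge\frac\kappa8\,\ell^{1/p}\tau^{1/r}\ge c_m\ell^{-\gamma}Z_p(f).\tag*{\qedsymbol}
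\]

\section{Proof of Theorem~\ref{th:phase}}\label{app:phase}

Take $y_0=0$, write $\mu=\mu_\beta$, and let $f$ be its density. In this appendix and the next, constants may depend on $g$, $m$, $\beta$ and $p$. By (H), the implicit function theorem and compactness, the set $\{x\in\X:|g(x)|\le\xi\}$ has volume at most $C\xi$ for all $\xi>0$. Hence
\begin{equation}\label{eq:layer}
\mu(g\le\xi)\le C\xi^{\beta+1}.
\end{equation}
After reflecting some coordinates, there is a cube $U\subset\X$ centered at $x_0$ on which $\partial_ig\ge c_0>0$ for all $i$. Near $x_0$, the set $\Sigma$ is a Lipschitz graph. So for small $h$, the cube $U$ contains at least $ch^{1-m}$ disjoint cubes of side $h$ centered on $\Sigma$. Every such cube has $\mu$-mass between $ch^{m+\beta}$ and $Ch^{m+\beta}$.

\subsection{Upper bounds}

Let $L\ge1$ be such that $g$ varies by at most $L\delta/2$ on every cube of side $\delta$. Starting from $\X$, treat a dyadic cube of side $\delta$ and lower corner $a$ as follows. Discard it if $g(a)\le-L\delta$. Keep it as an \emph{inner} cube if $g(a)\ge L\delta$. Otherwise subdivide it, stopping at generation $J$. All cubes of generation $j$ lie in $\{|g|\le4L2^{-j}\}$. There are thus at most $C2^{j(m-1)}$ of them, and their total mass is at most $C2^{-j(\beta+1)}$.

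On $\{g>0\}$, the chain rule gives $|\partial_uf|\le Cf/g^{|u|}$. On an inner cube $Q$ we have $g(a)/2\le g\le3g(a)/2$. Hence $V_u(Q)\le Cf_Q(\delta/g(a))^{|u|}\le Cf_Q/L$, with $C$ independent of $L$. Fix $L$ so large that all inner cubes are flat.

Apply Proposition~\ref{pr:local} to the inner cubes of generation $j$ with $N=2^{(J-j)\vartheta}$, where $\vartheta>0$ is chosen below. Replace $\mu$ by a Dirac mass on each remaining cube of generation $J$. By~\eqref{eq:glue}, the number of representatives and the error are at most
\begin{equation}\label{eq:budget}
C\sum_{j=0}^J2^{j(m-1)+(J-j)\vartheta}\qquad\text{and}\qquad C\Big(\sum_{j=0}^J\big(2^{-js-(J-j)\vartheta\gamma}\big)^p\Big)^{1/p}.
\end{equation}
Note that $s^\star=(m-1)\gamma$.
\begin{itemize}
\item If $s<s^\star$, choose $s/\gamma<\vartheta<m-1$. The two quantities are $O(2^{J(m-1)})$ and $O(2^{-Js})$.
\item If $s=s^\star$, choose $\vartheta=m-1$. They are $O(J2^{J(m-1)})$ and $O(J^{1/p}2^{-J(m-1)\gamma})$.
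\item If $s>s^\star$, choose $m-1<\vartheta<s/\gamma$. They are $O(2^{J\vartheta})$ and $O(2^{-J\vartheta\gamma})$.
\end{itemize}
If $\beta=0$, each inner cube is represented exactly by one box, so the bounds of the first case hold for every $s$. Taking the largest $J$ allowed by the budget $\ell$ gives all the upper bounds.

\subsection{Lower bounds}

(a) Let $v=\nabla g(x_0)$. In the sense of distributions, $\dd[\omega(v\cdot y)]=v_1\cdots v_m\,\omega^{(m)}(v\cdot y)$. This does not vanish on any neighborhood of $0$, because $\omega$ is not a polynomial near $0$. We can therefore choose $\psi$ with $\int\phi(y)\,\omega(v\cdot y)\,dy\ne0$. For $K=K(x,h)$ with $x\in\Sigma$,
\[
h^{-m-1-\beta}\int\phi_K\;\omega\circ g=\int\phi(y)\,\omega\Big(\frac{g(x+hy)}h\Big)dy\longrightarrow\int\phi(y)\,\omega(v\cdot y)\,dy
\]
as $(x,h)\to(x_0,0)$, by dominated convergence. After shrinking $U$, every small cube in $U$ centered on $\Sigma$ satisfies $b_K\ge ch$. For $h=c'\ell^{-1/(m-1)}$ with $c'$ small, there are $(2^m+1)\ell$ disjoint such cubes. Proposition~\ref{pr:empty} gives $e_{\ell,p}(\mu)\ge c(\ell h^{m+\beta})^{1/p}h\ge c\,\ell^{-s/(m-1)}$.

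(b) and (c). On $\{g>0\}$,
\[
\dd g^\beta=\beta(\beta-1)\cdots(\beta-m+1)\,g^{\beta-m}\prod_i\partial_ig+O(g^{\beta-m+1}),
\]
and the leading coefficient is nonzero. Take $\delta_0$ small and $\delta\le\delta_0$. On the shell $U\cap\{\delta<g<2\delta\}$, the derivative $\dd f$ then has constant sign and absolute value at least $c\delta^{\beta-m}$. For $h\le c\delta$, this shell contains at least $c\delta h^{-m}$ disjoint cubes of side $h$. Take $\psi\ge0$ not identically zero. Integration by parts shows that each of these cubes satisfies
\[
\mu(K)^{1/p}b_K\ge c\,h^{m/r}\delta^{\beta/p-m}.
\]
For (c), apply Proposition~\ref{pr:empty} with $\delta=\delta_0$ and $h=c'\ell^{-1/m}$.

For (b), the equality $s=s^\star$ reads $m-\beta/p=1/r$. Given a small $\tau$, use all dyadic $\delta\in[\tau^{1/m},\delta_0]$, each with $h^m=\tau\delta$. Then $h\le\delta^{1+1/m}\le c\delta$. We obtain at least $c\tau^{-1}\log(1/\tau)$ disjoint cubes with $\mu(K)^{1/p}b_K\ge c\tau^{1/r}$. Proposition~\ref{pr:empty} applies with $\tau=c'(\log\ell)/\ell$ and gives the claim. \qed

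\section{Proof of Theorem~\ref{th:product}}\label{app:product}

\subsection{Lower bounds}

We keep the cube $U$ of Appendix~\ref{app:phase}. Let $\nu$ be a mixture of $\ell$ product measures, and let $\nu_j$ be the restriction to $U$ of its $j$th weighted component. Each $\nu_j$ is a finite product measure. Suppose that
\begin{equation}\label{eq:suppose}
\W_p(\mu,\nu)^p\le\eta h^{ps}=\eta h^{p+\beta+1},
\end{equation}
where $\eta<1$ is a small constant and $h$ is small. We shall bound $\ell$ from below. The constants $c,C$ do not depend on $\eta$.

Under an optimal coupling, the mass that moves by at least $\xi$ is at most $\eta h^{ps}\xi^{-p}$. Since $g$ is Lipschitz, this and~\eqref{eq:layer} give, for $\xi\ge h$,
\begin{equation}\label{eq:tails}
\sum_j\nu_j(g\le-\xi)\le C\eta h^{ps}\xi^{-p},\qquad\sum_j\nu_j(g\le\xi)\le C\xi^{\beta+1}.
\end{equation}

\emph{Mass near the boundary.} Take $M\ge ch^{1-m}$ disjoint cubes $K\subset U$ of side $h$ centered on $\Sigma$. The concentric cubes of side $h/2$ have $\mu$-mass at least $2w$, where $w=ch^{m+\beta}$. For small $\eta$, the mass that moves by at least $h/4$ is at most $4^p\eta h^{\beta+1}\le wM/2$. So at least $M/2$ of the cubes satisfy $\nu(K)\ge w$. Keep only those, and put
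\[
\sigma_j=\sum_K\frac w{\nu(K)}\,\nu_j|_K\ \le\ \nu_j,\qquad S_j=\sigma_j(U).
\]
Then $\sum_jS_j\ge wM/2\ge ch^{\beta+1}$. Since $\sigma_j(K)\le w$, a ball of radius $Rh$, with $R\ge1$, has $\sigma_j$-mass at most $CR^mw$.

Let $x,y$ lie in the retained cubes, and write $x\wedge y$ and $x\vee y$ for their coordinatewise minimum and maximum. Averaging the inequality $g(x\wedge y)\le g(x)-c_0\sum_i(x_i-y_i)_+$ with its symmetric counterpart gives $g(x\wedge y)\le Ch-c_0|x-y|/2$. So there are constants $c_1>0$, $C_1\ge1$ and $R_0\ge\max(1,1/c_1)$ such that
\begin{equation}\label{eq:swap}
|x-y|\ge R_0h\quad\Longrightarrow\quad g(x\wedge y)\le-c_1|x-y|\ \text{ and }\ g(x\vee y)\le C_1|x-y|.
\end{equation}

\emph{The case $\beta<p-1$.} The pair $(x\wedge y,x\vee y)$ is obtained from $(x,y)$ by exchanging one of $2^m$ sets of coordinates. Each exchange preserves $\nu_j\otimes\nu_j$. Separate the pairs at distance less than $R_0h$ from those at distance in $[\xi,2\xi)$, where $\xi=2^iR_0h$ and $i\ge0$. By~\eqref{eq:swap},
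\[
S_j^2\le CwS_j+2^m\sum_\xi\nu_j(g\le-c_1\xi)\,\nu_j(g\le2C_1\xi).
\]
Hence $S_j\le Cw+C\sum_\xi[\nu_j(g\le-c_1\xi)\,\nu_j(g\le2C_1\xi)]^{1/2}$. Sum over $j$, and use the Cauchy--Schwarz inequality and~\eqref{eq:tails}:
\[
\frac{wM}2\le Cw\ell+C\sum_\xi\big(\eta h^{ps}\xi^{\beta+1-p}\big)^{1/2}\le Cw\ell+C\sqrt\eta\,h^{\beta+1}.
\]
For small $\eta$, this gives $\ell\ge ch^{1-m}$. So~\eqref{eq:suppose} fails for $h=c'\ell^{-1/(m-1)}$ with $c'$ small, which is the bound without logarithm.

\emph{The general case.} Let $R\ge R_0$. For a large constant $C_2$, independent of $R$, some index $j$ satisfies
\begin{equation}\label{eq:good}
S_j\ge\frac{wM}{8\ell},\qquad\nu_j(g\le-c_1Rh)\le\frac{C_2}RS_j,\qquad\nu_j(U)\le C_2h^{-\beta-1}S_j.
\end{equation}
Indeed, the indices violating any one of these conditions contribute at most $wM/8$ to $\sum_jS_j$. This is clear for the first condition. It follows from~\eqref{eq:tails} and $p\ge1$ for the second, and from $\nu(U)\le1$ for the third.

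Put $q=\lceil(\beta+2)\log(1/h)\rceil$, $n=q^{2^m}$ and $R=\mathrm eC_2n$, and fix $j$ as in~\eqref{eq:good}. Call $(y^1,\dots,y^q)$ a \emph{chain} if its points lie in the retained cubes, consecutive points are at distance at least $Rh$, and each coordinate is monotone along it.

Fix $A\subset\{1,\dots,m\}$, and consider the chains that are nondecreasing on $A$ and nonincreasing on $A^c$. Define
\[
z^i=(y^i_A,\,y^{i+1}_{A^c})\quad(i<q),\qquad z^q=(y^q_A,\,y^1_{A^c}).
\]
The map $(y^i)\mapsto(z^i)$ preserves $\nu_j^{\otimes q}$, because $\nu_j$ is a product measure. For $i<q$ we have $z^i=y^i\wedge y^{i+1}$, so $g(z^i)\le-c_1Rh$ by~\eqref{eq:swap}. Summing over $A$, the set of all chains has $\nu_j^{\otimes q}$-measure at most $2^m\nu_j(g\le-c_1Rh)^{q-1}\nu_j(U)$.

Draw $n$ independent points from $\sigma_j/S_j$. By~\eqref{eq:good}, the probability that some subsequence is a chain is at most
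\[
2^mn^q(C_2/R)^{q-1}C_2h^{-\beta-1}\le Cn\,\mathrm e^{-q}h^{-\beta-1}\le Cnh<\tfrac12
\]
for small $h$. On the other hand, any $b^2$ real numbers contain a monotone subsequence of length $b$ (Erd\H{o}s \& Szekeres, 1935). Applying this to the $m$ coordinates in turn produces a chain whenever the $n$ points are pairwise at distance at least $Rh$. So with probability at least $1/2$, two of them are closer than $Rh$. Therefore
\[
\tfrac12\le n^2\,\frac{CR^mw}{S_j}\le Cn^{m+2}\,\frac\ell M .
\]
This gives $\ell\ge ch^{1-m}(\log(1/h))^{-(m+2)2^m}$. Hence~\eqref{eq:suppose} fails for $h=\ell^{-1/(m-1)}(\log\ell)^{-C}$ when $C$ and $\ell$ are large.

\subsection{Upper bound}

Fix an integer $d$ with $(m-1)d/m>s$, and use the inner cubes of Appendix~\ref{app:phase}. Cut an inner cube of side $\delta$ into $k^m$ equal cubes, where $k=\lceil N^{1/m}\rceil$. Rescale one of these to $[0,1]^m$, and divide $f$ by its value at the lower corner. By the chain rule, the derivatives of order $i$ of the resulting function are at most $C(Lk)^{-i}$ for $1\le i\le d+1$, with $C$ independent of $L$.

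Take the Taylor polynomial of degree $d$ at the lower corner, and adjust its constant term to preserve the integral. Its uniform error is at most $Ck^{-d}$. For large $L$, the constant term is at least $3/4$, and the absolute values of the other coefficients sum to at most $1/4$. Each monomial $y^\alpha$ is a nonnegative product, and
\[
-y^\alpha=-1+\sum_i(1-y_i^{\alpha_i})\prod_{i'<i}y_{i'}^{\alpha_{i'}}.
\]
The polynomial is therefore at least $1/2$, and is a sum of a bounded number of nonnegative products.

By the $L^1$ Poincar\'e inequality, $\|G\|_{[0,1]^m}\le C\sup|G|$ whenever $\int G=0$. Lemma~\ref{le:flux} then shows that the inner cube is represented by $CN$ product measures with displacement at most $C\delta N^{-d/m}$. So~\eqref{eq:budget} holds with $d/m$ in place of $\gamma$. By the choice of $d$, the first case applies and gives $e^\otimes_{\ell,p}(\mu)=O(\ell^{-s/(m-1)})$. \qed

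\section{Proof of Proposition~\ref{pr:stat}}\label{app:stat}

Let $\mathcal F$ be the class of densities in the statement. Use the levels of Appendix~\ref{app:corners} with $k=m$ and $N=\ell=\lceil n^{1/3}\rceil$. For a signed measure $\sigma$, put
\[
\|\sigma\|_*=\sum_{\jb\text{ full}}2^{-\max\jb}\sum_{B\text{ of level }\jb}|\sigma(\chi_B)|.
\]
If $\varphi$ is $1$-Lipschitz and $\jb\ne0$, then $|\int\varphi\chi_B|\le2^{-\max\jb}|B|$. If $f=F_\rho\in\mathcal F$ and $\jb$ is not full, then
\[
\sum_B\Big|\int f\chi_B\Big|=\sum_B|B|\,|\rho(\theta_B)|\le2^{m-|\jb|}M\le2^mM/N_\jb.
\]
Kantorovich duality, the Haar expansion and~\eqref{eq:sum} thus give
\begin{equation}\label{eq:stable}
\W_1(f,f')\le\|f-f'\|_*+C\ell^{-\gamma}\qquad(f,f'\in\mathcal F).
\end{equation}

Let $\mu_n$ be the empirical measure. At level $\jb$,
\[
\mathbb E\sum_B|(\mu_n-\mu)(\chi_B)|\le\sum_B\sqrt{\mu(B)/n}\le\sqrt{2^{|\jb|}/n}.
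\]
At most $C(1+i)^m$ levels satisfy $|\jb|=t$ and $\max\jb\le t/m+i$. Hence $\sum_{|\jb|=t}2^{-\max\jb}\le C2^{-t/m}$. Full levels satisfy $2^{|\jb|}\le\ell$. Since $m\ge3$,
\[
\mathbb E\|\mu_n-\mu\|_*\le\frac C{\sqrt n}\sum_{t\ge0,\ 2^t\le\ell}2^{t(1/2-1/m)}\le\frac{C\ell^{1/2-1/m}}{\sqrt n}\le C\ell^{-\gamma}.
\]
Choose $\hat f$ that minimizes $\|\hat f-\mu_n\|_*$ within $\ell^{-\gamma}$, in a fixed countable subset of $\mathcal F$ that is dense for $\|\cdot\|_*$. Then $\|\hat f-f\|_*\le2\|\mu_n-\mu\|_*+\ell^{-\gamma}$, and~\eqref{eq:stable} gives $\mathbb E\,\W_1(\hat f,f)\le C\ell^{-\gamma}$. It remains to approximate $\hat f$ by a mixture $\hat\nu$ of $\ell$ representatives, using Theorem~\ref{th:main}(i). \qed

\end{document}
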